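\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\def\bN{\mathbb N}
\def\bZ{\mathbb Z}
\def\bR{\mathbb R}
\def\bC{\mathbb C}
\def\cH{\mathcal H}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf The Approximation Power of Refinements\\ of Matrix-valued Gaussian Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Refinement of a reproducing kernel has been proposed as a remedy for underfitting in multi-task learning. This paper determines how far it can reduce the approximation error of a Gaussian kernel. We consider kernels that are translation invariant up to a polynomial part and that refine the Gaussian on every open set. No smoothness is assumed. For $s>d/2$, a nonincreasing rate $\varepsilon(R)$ for approximating the unit ball of $H^s$ by functions of norm at most $R$ is attained by such a kernel if and only if $\int_1^\infty\varepsilon(R)^{1/s}\,dR/R=\infty$. Thus the best refinements gain only a power of $\log\log R$ over the Gaussian itself. The same test, with $s=3/2$, holds for the single target function in the underfitting experiment of Xu, Zhang and Zhang. In contrast, if one task is left out, then a translation invariant refinement can approximate all the other tasks at any prescribed rate. Two further examples show that the other hypotheses of the Sobolev lower bound cannot be removed.
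\end{abstract}

\noindent{\bf Keywords}: vector-valued reproducing kernel Hilbert spaces, refinement, approximation error, lower bounds, translation invariant kernels, Gaussian kernels, quasi-analyticity.

\section{Introduction}

A kernel method for multi-task learning searches a vector-valued reproducing kernel Hilbert space (RKHS) for a function of moderate norm that fits the data \cite{MP}. It underfits when the target is far from all such functions. This defect is measured by the approximation error, the distance from the target to the ball of radius $R$ in the RKHS. One response is to replace the kernel by a refinement, that is, by a kernel whose RKHS contains the old one isometrically. Refinement was introduced for scalar-valued kernels by Xu and Zhang \cite{XZ1,XZ2}. Xu, Zhang and Zhang \cite{XZZ} developed it for operator-valued kernels, with translation invariant and polynomial kernels among their main examples. They also showed numerically that a Gaussian kernel underfits a target built from the functions $|x-b|$, and that refining it by a cubic polynomial kernel helps. This raises the question of how much a well chosen refinement could help.

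We briefly review the related work. Smale and Zhou \cite{SZ} bounded the approximation error of the Gaussian kernel on the Sobolev space $H^s$ by $O((\log R)^{-s/4})$, and showed that a polynomial rate forces the target to be infinitely differentiable. Logarithmic limitations of the Gaussian and of other smooth radial kernels were obtained in \cite{VZ,Belkin}. These results use the smoothness of the kernel. They do not cover refinements of the Gaussian, whose spaces may contain very rough functions. Inclusions between the spaces of translation invariant kernels on all of $\bR^d$ were characterized in \cite{ZZ}, where the restrictiveness of isometric inclusion was also pointed out. Karvonen \cite{Karvonen} used logarithmic integrals of the spectral density to decide when such a space contains bump functions or polynomials. For arbitrary spectral measures on the line, qualitative questions of this kind belong to the type problem \cite{BS,Poltoratski}. We know of no earlier lower bound for the approximation error that applies to a general class of refinements.

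The purpose of this paper is to find the exact limit of the refinement method for the Gaussian kernel. On the unit ball of $H^s$, the error of the Gaussian has order $(\log\log R/\log R)^s$, and a polynomial kernel does not change this order. We characterize by an integral test all the rates attained by kernels that are translation invariant up to a polynomial part and refine the Gaussian on some open set compactly contained in the input domain. In particular,
\[
(\log R)^{-s}(\log\log R)^{-s}\ \mbox{ is attained, while }\ (\log R)^{-s}(\log\log R)^{-s-\eta}\ \mbox{ is not, for any }\eta>0.
\]
This is more than a worst-case phenomenon. For kernels that refine the Gaussian on every open set, we prove the corresponding test for each individual function with jumps in a derivative, provided that the jump vectors span the output space. The target in \cite{XZZ} is of this kind. The proviso reflects a property of multi-task kernels with no scalar counterpart: one auxiliary task removes the obstruction for all the others.

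The paper is organized as follows. Section 2 gives the definitions and the rate of the Gaussian kernel itself. The integral test is proved for Sobolev balls in Section 3 and for individual functions in Section 4. In Section 5 we construct three refinements with arbitrarily fast rates, one for each hypothesis of the lower bound in Section 3. Section 6 concludes the paper.

\section{Kernel Refinement and Approximation Error}

The output space is $\bC^n$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$, and $\bN_n:=\{1,\dots,n\}$. Kernels are continuous $n\times n$ matrix-valued reproducing kernels on $\bR^d$. The RKHS $\cH_G$ of a kernel $G$ has norm $\|\cdot\|_G$ and satisfies $(g(x),\xi)=(g,G(x,\cdot)\xi)_{\cH_G}$. Function spaces are $\bC^n$-valued unless stated otherwise. We write
\[
\hat\varphi(t):=\int_{\bR^d}\varphi(x)e^{ix\cdot t}dx,\qquad \langle g,\varphi\rangle:=\int_{\bR^d}(g(x),\varphi(x))dx .
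\]
The Sobolev space on $\bR^d$ is denoted by $H^s$ and the $L^2(\bR^d)$ norm by $\|\cdot\|_2$. Positive constants $c,C$ may change from line to line.

Throughout the paper, $K$ is the Gaussian kernel
\[
K(x,y):=S\exp(-|x-y|^2/2),
\]
where $S$ is a strictly positive-definite matrix. The functions in $\cH_K$ are real-analytic and square integrable, and
\begin{equation}\label{gaussnorm}
\|g\|_K\asymp\|e^{|t|^2/4}\hat g\|_2 .
\end{equation}

Let $G_Y$ be the restriction of $G$ to $Y\times Y$. Its RKHS consists of the restrictions to $Y$ of the functions in $\cH_G$, with the quotient norm. We say that $G$ {\it refines $K$ on $Y$} if $\cH_{K_Y}$ is contained isometrically in $\cH_{G_Y}$. Recall from \cite{Pedrick} and \cite[Proposition 3.1]{XZZ} that the RKHS of a sum of two kernels is the sum of their spaces, with
\[
\|f\|_{K+L}^2=\min\{\|g\|_K^2+\|h\|_L^2:f=g+h\},
\]
and that
\begin{equation}\label{criterion}
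K+L\mbox{ refines }K\mbox{ on }Y\quad\mbox{if and only if}\quad\cH_{K_Y}\cap\cH_{L_Y}=\{0\}.
\end{equation}

A learning scheme sees a kernel only on the support of the input distribution, which is usually unknown. We therefore call $G$ a {\it local refinement} of $K$ if it refines $K$ on every nonempty open set. We call $G$ {\it admissible} if
\[
G=G_0+P,
\]
where $G_0$ is a translation invariant kernel and $\cH_P$ is a finite-dimensional translation invariant space of polynomials, possibly $\{0\}$. All the kernels in the experiments of \cite{XZZ} have the form $K+P$. They are local refinements by (\ref{criterion}), since a function in $\cH_K$ that equals a polynomial on an open set equals it everywhere, and hence vanishes.

Fix a nonempty bounded open set $X\subseteq\bR^d$. The approximation errors that we study are
\[
E(f,G,R):=\min_{\|g\|_G\le R}\|f-g\|_{L^2(X)},\qquad E_s(G,R):=\sup_{\|f\|_{H^s}\le1}E(f,G,R),\quad s>0.
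\]
The minimum exists by weak compactness. As a benchmark, we record a consequence of standard facts of approximation theory.

\begin{prop}\label{benchmark}
For every $P$ as above, $E_s(K+P,R)\asymp(\log\log R/\log R)^s$ as $R\to\infty$.
\end{prop}
\begin{proof}
We may assume that $S=I$. The functions $x^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$ form an orthonormal basis of the scalar Gaussian RKHS \cite{SHS}. On $X$, the sum of their squares over $|\alpha|>N$ is at most $C^N/N!$. Hence the ball of radius $R$ in $\cH_{K+P}$ lies within $RC^N/\sqrt{N!}$ of a subspace of $L^2(X)$ of dimension $O(N^d)$. The $m$-th Kolmogorov width in $L^2(X)$ of the unit ball of $H^s$ is at least $cm^{-s/d}$. Thus
\[
E_s(K+P,R)\ge cN^{-s}-RC^N/\sqrt{N!},
\]
and we take $N=\lceil3\log R/\log\log R\rceil$.

For the upper bound, Jackson's theorem approximates $fe^{|x|^2/2}$ within $CN^{-s}$, in $L^2$ of a cube containing $X$, by a polynomial $p$ of degree $N$. Its coefficients are $O(C^N)$, so $\|pe^{-|x|^2/2}\|_K\le C^N\sqrt{N!}$. We take $N=\lfloor\log R/\log\log R\rfloor$.
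\end{proof}

Our lower bounds are proved by duality. For compactly supported $\varphi\in L^2$, set
\[
|\varphi|_G:=\sup_{\|g\|_G\le1}|\langle g,\varphi\rangle|=\Big(\iint(G(x,y)\varphi(x),\varphi(y))\,dx\,dy\Big)^{1/2}.
\]
If $G$ is admissible, then Bochner's theorem gives $G_0(x,y)=\int e^{i(x-y)\cdot t}d\rho(t)$. Here $d\rho=\Gamma\,d\gamma$, where $\gamma$ is a finite nonnegative measure and $0\le\Gamma(t)\le I$. Putting $\|F\|_\rho:=\|\Gamma^{1/2}F\|_{L^2(\gamma)}$, we have
\begin{equation}\label{dualnorm}
|\varphi|_{G_0}=\|\hat\varphi\|_\rho,\qquad|\varphi|_G^2=\|\hat\varphi\|_\rho^2+|\varphi|_P^2 .
\end{equation}
Translations by vectors of the unit ball are uniformly bounded on $\cH_P$. Hence there is a constant $C$ such that
\begin{equation}\label{convolution}
|\varphi*\chi|_G\le C|\varphi|_G
\end{equation}
for every scalar probability density $\chi$ supported in the unit ball. The refinement property will enter through the next lemma.

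\begin{lemma}\label{obstruction}
Let $G$ refine $K$ on a nonempty open set $Y$. Then $|\varphi|_K\le|\varphi|_G$ for $\varphi\in C_c^\infty(Y)$, but there are no constants $c,C$ such that
\begin{equation}\label{forbidden}
\|e^{-c|t|}\hat\varphi\|_2\le C|\varphi|_G\quad\mbox{for all }\varphi\in C_c^\infty(Y).
\end{equation}
\end{lemma}
\begin{proof}
The first claim holds because the unit ball of $\cH_{K_Y}$ lies in that of $\cH_{G_Y}$.

The functional $\langle\cdot,\varphi\rangle$ has norm $|\varphi|_G$ on $\cH_{G_Y}$. These functionals separate the elements of $\cH_{G_Y}$, so they are dense in its dual. If (\ref{forbidden}) held, then Parseval's identity would give $\|g\|_{G_Y}\le C\|e^{c|t|}\hat g\|_2$ for $g\in\cH_K$. But $\|g\|_{G_Y}=\|g\|_{K_Y}=\|g\|_K$ by the refinement property and analytic continuation. This contradicts (\ref{gaussnorm}) when $\hat g$ is supported in a unit ball far from the origin.
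\end{proof}

\section{Approximation of Sobolev Functions}

\subsection{The lower bound}

The idea is to apply an assumed approximation rate repeatedly, on smaller and smaller scales. Each application consumes a little of the margin between $Y$ and $X$, and the total consumption is finite when the integral below converges. Convolutions with summable widths are borrowed from the classical construction of bump functions in non-quasi-analytic classes \cite[Section 1.3]{Hormander}.

\begin{theorem}\label{lower}
Let $G$ be admissible and refine $K$ on some nonempty open set $Y$ with $\overline Y\subseteq X$. Then for every $s>0$
\[
\int_1^\infty E_s(G,R)^{1/s}\,\frac{dR}R=\infty .
\]
\end{theorem}
\begin{proof}
We first choose a smooth scalar probability density $\chi$, supported in the unit ball, with
\begin{equation}\label{chilower}
\hat\chi(t)\ge e^{-c|t|},\quad t\in\bR^d .
\end{equation}
Take $\chi$ proportional to $(\theta*\theta)(x)(1+|x|^2)^{-(d+1)/2}$, where $\theta$ is an even nonnegative bump function with small support. Then $\hat\chi$ is a positive multiple of $\hat\theta^2*e^{-|\cdot|}$, so it dominates a multiple of $e^{-|t|}$. Since $\hat\chi$ is smooth and $\hat\chi(0)=1$, (\ref{chilower}) follows. Let $\chi_a:=a^{-d}\chi(\cdot/a)$. As $\hat\chi$ decays rapidly, there is a constant $C_1$ such that
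\begin{equation}\label{smoothing}
\|\psi*\chi_a\|_2\le C_1a^{-s}\|\psi\|_{H^{-s}},\quad0<a\le1 .
\end{equation}
Next, let $\psi\in C_c^\infty(X)$. Splitting each $f$ in the unit ball of $H^s$ into its best approximation and a remainder, and pairing with $\psi$, gives
\begin{equation}\label{dualapprox}
\|\psi\|_{H^{-s}}\le E_s(G,R)\|\psi\|_2+R|\psi|_G .
\end{equation}

Assume that the integral converges. Then the numbers $\delta_k:=E_s(G,e^k)^{1/s}+k^{-2}$ are summable. Put $a_k:=A\delta_k$, where $C_1A^{-s}=e^{-2}$, and choose $k_0$ so that
\[
\sum_{k>k_0}a_k<\min\{1,\mbox{dist}(Y,\bR^d\setminus X)\}.
\]
Given $\varphi\in C_c^\infty(Y)$ and $m>k_0$, define
\[
\varphi_m:=\varphi,\qquad\varphi_{k-1}:=\varphi_k*\chi_{a_k},\quad k_0<k\le m .
\]
All these functions are supported in $X$. Each $\varphi_k$ with $k<m$ is the convolution of $\varphi$ with a single probability density supported in the unit ball. By (\ref{convolution}), $|\varphi_k|_G\le C|\varphi|_G$ with $C$ independent of $k$ and $m$. Using (\ref{smoothing}), and (\ref{dualapprox}) with $R=e^k$, we get
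\[
\|\varphi_{k-1}\|_2\le e^{-2}\|\varphi_k\|_2+Ck^{2s}e^k|\varphi|_G .
\]
Iteration yields
\[
\|\varphi_{k_0}\|_2\le e^{-2(m-k_0)}\|\varphi\|_2+C|\varphi|_G\sum_{k>k_0}e^{-2(k-1-k_0)}k^{2s}e^k ,
\]
and the series converges. On the other hand, $|\hat\varphi_{k_0}(t)|\ge e^{-c|t|}|\hat\varphi(t)|$ by (\ref{chilower}). Letting $m\to\infty$, we obtain (\ref{forbidden}), contrary to Lemma \ref{obstruction}.
\end{proof}

\subsection{Attainable rates}

To prove the converse we need the following uniqueness theorem of Levinson and Beurling; see \cite[Chapter VII]{Koosis} or \cite[Section 4]{Poltoratski}.

\begin{lemma}\label{levinson}
Let $\mu$ be a finite complex Borel measure on $\bR$ with $|\mu|(\{|t|>u\})\le Ce^{-w(u)}$ for $u\ge1$, where $w\ge0$ is nondecreasing and $\int_1^\infty w(u)u^{-2}du=\infty$. If the Fourier transform of $\mu$ vanishes on a nonempty open interval, then $\mu=0$.
\end{lemma}

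Fix $\omega>0$ with $\overline X\subseteq(-\pi/\omega,\pi/\omega)^d$. For a periodic function $h(x)=\sum_{t\in\omega\bZ^d}h_te^{ix\cdot t}$, put
\[
\|h\|_{(\tau)}^2:=\sum_t(1+|t|^2)^\tau|h_t|^2 .
\]
Multiplying $f\in H^s$ by a fixed scalar cutoff function and periodizing, we obtain a periodic function $f^\circ$ that equals $f$ on $X$ and satisfies $\|f^\circ\|_{(s)}\le C\|f\|_{H^s}$.

\begin{lemma}\label{construction}
Let $\tau>d/2$, and let $\delta$ be positive and nonincreasing on $[1,\infty)$ with $\int_1^\infty\delta(R)\,dR/R=\infty$. There is a translation invariant local refinement $G$ of $K$ such that, for all $R\ge1$,
\[
\|h\|_G\le\sqrt R\,\|h\|_{(\tau)}\quad\mbox{whenever }h_t=0\mbox{ for }|t|>1/\delta(R).
\]
\end{lemma}
\begin{proof}
Set $T_k:=\max\{k,1/\delta(e^k)\}$ for $k\ge1$, and $\nu(u):=\#\{k:T_k<u\}\le u$. The series $\sum_k\delta(e^k)$ diverges. By the Cauchy condensation test, so do $\sum_j\min\{1,2^j\delta(e^{2^j})\}$ and $\sum_k1/T_k$. Therefore
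\[
\int_1^\infty\frac{\nu(u)}{u^2}du=\sum_k\frac1{T_k}=\infty .
\]
Let $G:=K+L$, where
\[
L(x,y):=\sum_{t\in\omega\bZ^d}(1+|t|^2)^{-\tau}e^{-\nu(|t|)}e^{i(y-x)\cdot t}I,\qquad\|h\|_L^2=\sum_t(1+|t|^2)^\tau e^{\nu(|t|)}|h_t|^2 .
\]
If $e^{k-1}\le R\le e^k$ and $|t|\le1/\delta(R)$, then $|t|\le T_k$, so $\nu(|t|)\le k-1\le\log R$. This proves the norm estimate.

Suppose that $g\in\cH_K$ and $h\in\cH_L$ agree near a point $x_0$. By the Cauchy--Schwarz inequality and $\nu(u)\le u$, each component of $g-h$ is the Fourier transform of a finite measure with variation $O(e^{-\nu(u)/2})$ on $\{|t|>u\}$. The same is then true, in one variable, of its restriction to any line through $x_0$. By Lemma \ref{levinson}, $g=h$ on $\bR^d$. Being periodic and square integrable, $g$ is zero. By (\ref{criterion}), $G$ is a local refinement.
\end{proof}

We can now characterize the attainable rates.

\begin{theorem}\label{test}
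Let $s>0$, and let $\varepsilon$ be positive and nonincreasing on $[1,\infty)$. If $s\le d/2$, assume also that $\varepsilon(R)\ge R^{-s/(4d)}$ for large $R$. The following statements are equivalent.
\begin{description}
\item[(1)] Some translation invariant local refinement $G$ of $K$ satisfies $E_s(G,R)\le\varepsilon(R)$ for all large $R$.
\item[(2)] Some kernel $G$ as in Theorem \ref{lower} satisfies $E_s(G,R)=O(\varepsilon(R))$.
\item[(3)] $\int_1^\infty\varepsilon(R)^{1/s}\,dR/R=\infty$.
\end{description}
\end{theorem}
\begin{proof}
Clearly (1) implies (2), and (2) implies (3) by Theorem \ref{lower}. Assume (3). Apply Lemma \ref{construction} with $\delta:=c\,\varepsilon^{1/s}$, taking $\tau:=s$ if $s>d/2$ and $\tau:=s+d$ otherwise. For $\|f\|_{H^s}\le1$, let $h$ be the partial sum of the Fourier series of $f^\circ$ over $|t|\le1/\delta(R)$. Then $\|f-h\|_{L^2(X)}\le C\delta(R)^s$ with $C$ independent of $c$. This is at most $\varepsilon(R)$ if $c$ is small. For large $R$ we have $\|h\|_{(\tau)}\le CR^{1/4}$ in both cases, and so $\|h\|_G\le CR^{3/4}\le R$.
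\end{proof}

\section{Approximation of Functions with Jumps}

In this section $d=1$ and $X=(-1,1)$. Let $r\ge0$ be an integer. We say that $f\in L^2(X)$ has a {\it jump $\xi\in\bC^n$ of order $r$} at $b\in X$ if, near $b$, the distribution $f^{(r+1)}$ is the sum of $\xi\delta_b$ and an integrable function. Here $\delta_b$ is the Dirac measure at $b$.

A lower bound for a single function does not follow from Theorem \ref{lower}. A narrow band of frequencies that $G$ represents poorly spoils the approximation of a Sobolev ball, but it carries little of the energy of a jump. We must therefore control the total length of such bands. We shall do so with a finite version of the long systems of intervals of Beurling and Malliavin \cite{BM}.

\subsection{Poorly represented frequency bands}

We start with a standard growth estimate. For an entire $\bC^n$-valued function $F$, put
\[
v:=\log^+|F|,\qquad\Pi(F):=\int_\bR\frac{v(u)}{1+u^2}du .
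\]

\begin{lemma}\label{growth}
There is an absolute constant $C_0\ge1$ with the following property. If $F=\hat\varphi$ with $\varphi\in C_c^\infty(-\beta,\beta)$, then for all $t\in\bR$ and $\ell>0$
\[
\max_{|z-t|\le\ell}v(z)\le C_0\ell\Big(\beta+\int_\bR\frac{v(u)\,du}{\ell^2+(u-t)^2}\Big).
\]
In particular, $v(z)\le C_0(1+|z|)(\beta+\Pi(F))$ for all $z\in\bC$.
\end{lemma}
\begin{proof}
We may take $t=0$. Since $e^{\pm i\beta z}F(z)$ are bounded in the upper and lower half-planes, respectively,
\[
v(x+iy)\le\beta|y|+\frac1\pi\int_\bR\frac{|y|\,v(u)}{(x-u)^2+y^2}du .
\]
By subharmonicity, $\pi\ell^2v(z)$ is at most the integral of $v$ over the square $|x|,|y|\le2\ell$ when $|z|\le\ell$. The integral of $|y|/((x-u)^2+y^2)$ over this square is at most $4\pi\ell$ for all $u$, and at most $128\ell^3/u^2$ for $|u|\ge4\ell$. It is therefore at most $C\ell^3/(\ell^2+u^2)$, which proves the first claim. For the second, take $\ell=1+|z|$.
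\end{proof}

In the next two lemmas, $G$ is an admissible local refinement of $K$, and $\rho,\gamma$ are as in Section 2. Given $\kappa>0$, we call an interval
\[
J=[t_0-N/\kappa,\ t_0+N/\kappa],\qquad N\in\bN,\quad|t_0|^{1/2}\le N\le\kappa|t_0|/2,
\]
a {\it weak band} with center $t_0$ and depth $N$ if there is a $\bC^n$-valued polynomial $p$ such that
\begin{equation}\label{weak}
\deg p\le N,\qquad|p(t_0)|\ge e^{7N},\qquad\|p\,{\bf1}_J\|_\rho\le1+\gamma(\bR)^{1/2}.
\end{equation}

\begin{lemma}\label{bands}
For every $\kappa>0$ there is $w>0$ with the following property. For all large $T$ there are finitely many pairwise disjoint weak bands, with centers $t_j$ and depths $N_j$, such that
\[
|t_j|\ge T,\qquad\sum_j\frac{N_j^2}{t_j^2}\ge w .
\]
\end{lemma}
\begin{proof}
Put $C_1:=1601C_0$, $\theta:=e^{-8C_1}$, $\lambda:=7\theta\kappa$ and $\beta:=\lambda/(8C_0)$.

{\it Step 1: an entire function.} For each $\eta>0$ there is $\varphi\in C_c^\infty(-\beta,\beta)$ with $|\varphi|_G\le\eta$ and $\Pi(\hat\varphi)\ge\beta$. Otherwise Lemma \ref{growth} and homogeneity would give
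\[
|\hat\varphi(t)|\le\eta^{-1}e^{2C_0\beta(1+|t|)}|\varphi|_G\quad\mbox{for all }\varphi\in C_c^\infty(-\beta,\beta),
\]
contrary to Lemma \ref{obstruction}. Multiplying $\varphi$ by a number in $(0,1]$, we arrange that $\Pi(\hat\varphi)=\beta$.

The functions $\hat\varphi$ so obtained form a normal family by Lemma \ref{growth}. As $\eta\to0$ they tend to zero in $L^2(e^{-t^2/2}dt)$, because $|\varphi|_K\le\eta$. Hence they tend to zero locally uniformly. Given $T\ge49$, we can thus choose $F=\hat\varphi$ with
\[
\|F\|_\rho\le1,\qquad\Pi(F)=\beta,\qquad v=0\mbox{ on }[-T,T].
\]
On $\bR$, the function $v$ is continuous and compactly supported, and $v(t)\le\lambda|t|/2$ by Lemma \ref{growth}.

{\it Step 2: selection of intervals.} Successively let $t_j$ maximize $v$ on $\bR\setminus\bigcup_{k<j}I_k$, and put
\[
\ell_j:=v(t_j)/\lambda,\qquad I_j:=(t_j-\ell_j,t_j+\ell_j).
\]
We continue as long as the maximum exceeds $1$. The chosen points are $1/\lambda$-separated, so there are finitely many. We have $|t_j|\ge T$, $\ell_j\le|t_j|/2$ and $\ell_1\ge\ell_2\ge\cdots$. Since $|t_j-t_k|\ge\ell_k$ for $k<j$, the intervals $I_j':=(t_j-\ell_j/2,t_j+\ell_j/2)$ are pairwise disjoint.

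Give the index $j$ the weight $\ell_j^2/t_j^2$, and let $W$ be the total weight. If $I_k$ is the first interval containing $u$, then $v(u)\le\lambda\ell_k$ and $|u|\ge|t_k|/2$. Outside all the intervals, $v\le1$. Hence $\beta=\Pi(F)\le2/T+8\lambda W$, and for large $T$
\begin{equation}\label{Wlower}
W\ge1/(128C_0).
\end{equation}

{\it Step 3: control in the complex plane.} Consider
\[
\Delta_j:=\int_\bR\frac{v(u)\,du}{\ell_j^2+(u-t_j)^2}.
\]
Outside $\bigcup_{k<j}I_k$ we have $v\le\lambda\ell_j$, so this set contributes at most $\pi\lambda$. On $|u|\ge2|t_j|$ we have $(u-t_j)^2\ge(1+u^2)/8$, so this set contributes at most $8\beta\le\lambda$. An interval $I_k$ that meets $|u|<2|t_j|$ satisfies $t_j^{-2}\le16t_k^{-2}$. Consequently,
\begin{equation}\label{average}
\sum_j\frac{\ell_j^2}{t_j^2}\Delta_j\le5\lambda W+16\sum_k\frac{\lambda\ell_k}{t_k^2}\sum_{j>k}\int_{I_k}\frac{\ell_j^2\,du}{\ell_j^2+(u-t_j)^2}.
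\end{equation}
Fix $k$. A term of the inner sum with $|t_j-t_k|\le2\ell_k$ is at most $\pi\ell_j$. By the disjointness of the $I_j'$, such terms add up to at most $5\pi\ell_k$. Any other term is at most
\[
\frac{8\ell_k^2\ell_j}{(t_j-t_k)^2}\le16\ell_k^2\int_{I_j'}\frac{du}{(u-t_k)^2},
\]
where $I_j'$ does not meet $I_k$. These terms add up to at most $32\ell_k$. Thus the right side of (\ref{average}) is at most $800\lambda W$, and the indices with $\Delta_j\le1600\lambda$ carry weight at least $W/2$. For these indices, Lemma \ref{growth} gives
\begin{equation}\label{disc}
|F(z)|\le e^{C_1\lambda\ell_j},\quad|z-t_j|\le\ell_j .
\end{equation}

{\it Step 4: the bands.} By the disjointness of the $I_j'$, the indices with $\lambda\ell_j<14|t_j|^{1/2}$ have total weight at most
\[
14\lambda^{-1}\sum_j\ell_j|t_j|^{-3/2}\le C\lambda^{-1}T^{-1/2}.
\]
By (\ref{Wlower}) this is less than $W/4$ for large $T$. We keep only the indices that satisfy (\ref{disc}) and $\lambda\ell_j\ge14|t_j|^{1/2}$. They carry weight at least $W/4$.

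For a kept index let $N_j:=\lfloor\lambda\ell_j/7\rfloor$. Then $N_j\ge|t_j|^{1/2}\ge7$, $\lambda\ell_j\le8N_j$, and $N_j/\kappa\le\theta\ell_j\le|t_j|/2$. In particular, $J_j:=[t_j-N_j/\kappa,t_j+N_j/\kappa]$ lies in $I_j'$. Let $p_j$ be the Taylor polynomial of $F$ of degree $N_j$ at $t_j$. Then $|p_j(t_j)|=e^{\lambda\ell_j}\ge e^{7N_j}$. By (\ref{disc}) and Cauchy's estimates,
\[
|F-p_j|\le e^{8C_1N_j}\sum_{m>N_j}\theta^m=\frac\theta{1-\theta}\le1\quad\mbox{on }J_j .
\]
As $\|F\|_\rho\le1$, condition (\ref{weak}) follows, so $J_j$ is a weak band. Finally, the sum of $N_j^2/t_j^2$ over the kept indices is at least $(\lambda/8)^2W/4$. Together with (\ref{Wlower}), this proves the lemma.
\end{proof}

One test function on each band would not give the sharp exponent. We construct $N$ orthonormal ones and pass to their matrix density, in the spirit of the trace arguments of Landau \cite{Landau}.

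\begin{lemma}\label{density}
Fix $r\ge0$ and $0<\kappa\le10^{-3}$. For each weak band $J$ with center $t_0$ and depth $N$, there is an entire $n\times n$ matrix function $M$ of exponential type at most $6000\kappa$ such that
\[
0\le M(t)\le I\ \mbox{ on }\bR,\qquad\int_\bR\tr M(t)\,dt=N,
\]
and, uniformly over weak bands as $|t_0|\to\infty$,
\begin{equation}\label{small}
\int_{\bR\setminus J}(1+|t|)^{r+1}\tr M(t)\,dt+e^N\sup_{|\xi|\le1}\|t^{r+1}M\xi\|_\rho\to0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $D:=1000$ and $x:=D\kappa(t-t_0)/N$, so that $J=\{|x|\le D\}$. Put $B:=(\sin x/x)^{3N}$. With $p$ as in (\ref{weak}), the space
\[
V:=\{pqB:q\mbox{ is a scalar polynomial of degree less than }N\}
\]
has dimension $N$. Its elements are square integrable and have exponential type at most $3000\kappa<\pi$ in the variable $t$. By the Paley--Wiener theorem,
\begin{equation}\label{pw}
|U(t)|\le\|U\|_2,\quad U\in V,\ t\in\bR .
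\end{equation}

Write $\|\cdot\|$ for the maximum norm on $|x|\le1$. We use two classical inequalities for polynomials of degree at most $N$:
\[
|q(x)|\le(2|x|)^N\|q\|\quad(x\in\bR,\ |x|\ge1),\qquad\quad\|p\|\,\|q\|\le16^N\|pq\|.
\]
The first is Bernstein's growth inequality. For the second, substitute $x=(z+z^{-1})/2$. The Mahler measure \cite{Mahler} is multiplicative, and for a polynomial of degree at most $2N$ in $z$ it lies between $4^{-N}$ and $1$ times the maximum on the unit circle. Both inequalities extend to the vector polynomial $p$ by pairing it with unit vectors.

Let $U=pqB$ have $\|U\|_2=1$. Since $B\ge2^{-N}$ on $|x|\le1$, (\ref{pw}) gives $\|p\|\,\|q\|\le32^N$. Off $J$, therefore,
\begin{equation}\label{tail}
|U|\le32^N(2|x|)^{2N}|x|^{-3N}=(128/|x|)^N\le e^{-2N}(D/|x|)^N .
\end{equation}
Since $\|p\|\ge e^{7N}$, we also have $|qB|\le2^N\|q\|\le64^Ne^{-7N}\le e^{-2N}$ on $\bR$. By (\ref{weak}), $\|U{\bf1}_J\|_\rho\le Ce^{-2N}$. As $|t|\le2|t_0|\max\{1,|x|/D\}$, it follows for $N\ge r+2$ that
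\begin{equation}\label{Urho}
\|t^{r+1}U\|_\rho\le C|t_0|^{r+1}e^{-2N}.
\end{equation}

Let $U_1,\dots,U_N$ be an orthonormal basis of $V$ in $L^2(\bR)$, and set
\[
M(z):=\sum_{m=1}^NU_m(z)U_m(\bar z)^* .
\]
The claims on the type and on the integral of the trace are clear. For real $t$, the number $(M(t)\xi,\xi)$ is the squared norm of the functional $U\mapsto(U(t),\xi)$ on $V$. Hence $0\le M(t)\le I$ by (\ref{pw}). We have $M\xi=\sum_m(\xi,U_m)U_m$, where the scalar factors are bounded by $|\xi|$. By (\ref{tail}) and (\ref{Urho}), the expression in (\ref{small}) is at most $CN^2|t_0|^{r+1}e^{-N}$. This tends to zero because $|t_0|\le N^2$.
\end{proof}

\subsection{The integral test}

We now prove the main result of this section.

\begin{theorem}\label{jumps}
Suppose that $f\in L^2(X)$ has jumps $\xi_1,\dots,\xi_n$ of order $r$ that span $\bC^n$. Then every admissible local refinement $G$ of $K$ satisfies
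\begin{equation}\label{jumptest}
\int_1^\infty E(f,G,R)^{2/(2r+1)}\,\frac{dR}R=\infty .
\end{equation}
Conversely, let $r\ge1$ and let $f^{(r)}$ have bounded variation on $X$. If $\varepsilon$ is positive and nonincreasing and $\int_1^\infty\varepsilon(R)^{2/(2r+1)}dR/R=\infty$, then some translation invariant local refinement $G$ of $K$ satisfies $E(f,G,R)\le\varepsilon(R)$ for all large $R$.
\end{theorem}
\begin{proof}
Put $E_k:=E(f,G,e^k)$. If (\ref{jumptest}) fails, then $\sum_kE_k^{2/(2r+1)}<\infty$. We derive a contradiction.

We first remove the polynomial part of $G$. Let $b_l$ be the location of the jump $\xi_l$, and let $m$ exceed the degrees of the polynomials in $\cH_P$. For a sufficiently small $a\in(0,1)$, the finite differences
\[
f_l(x):=\sum_{\nu=0}^m(-1)^\nu\binom m\nu f(b_l+x+\nu a),\qquad|x|<a,\ l\in\bN_n,
\]
are defined and satisfy $f_l^{(r+1)}=\xi_l\delta_0+u_l$ with $u_l\in L^1(-a,a)$. The same operation annihilates $\cH_P$ and is bounded on $\cH_{G_0}$. Applying it to the best approximations of $f$, we obtain on $(-a,a)$
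\[
f_l=g_{lk}+h_{lk},\qquad\|g_{lk}\|_{G_0}\le Ce^k,\quad\|h_{lk}\|_{L^2(-a,a)}\le CE_k .
\]
Extend $u_l$ and $h_{lk}$ by zero. Let $\psi\in C_c^{r+1}(-a,a)$ have an integrable Fourier transform $\Psi$. Pairing $f_l$ with $\psi^{(r+1)}$ and using (\ref{dualnorm}), we get
\begin{equation}\label{pairing}
\Big|\int_\bR(\xi_l+\hat u_l,\Psi)\,dt\Big|\le\int_\bR|t|^{r+1}|\hat h_{lk}|\,|\Psi|\,dt+Ce^k\|t^{r+1}\Psi\|_\rho .
\end{equation}

Let $\kappa:=10^{-4}a$, and take the bands $J_j$ of Lemma \ref{bands} for a large $T$. In what follows, the constants do not depend on $T$, $j$ or $k$. Let $M$ be given by Lemma \ref{density} for $J_j$. By (\ref{small}) and the Paley--Wiener theorem, $\Psi=M\xi_l$ may be used in (\ref{pairing}). We do so for $1\le k\le N_j$ and sum over $l$.

Since the $\xi_l$ span $\bC^n$, we have $\sum_l(\xi_l,M\xi_l)\ge c\tr M$. Also $|M\xi_l|\le C\tr M$. The functions $\hat u_l$ are bounded and vanish at infinity. By (\ref{small}), the sum of the left sides of (\ref{pairing}) is therefore at least $cN_j/2$ when $T$ is large.

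On the right sides, the functions $\hat h_{lk}$ are uniformly bounded. By (\ref{small}), the last term and the integral over $\bR\setminus J_j$ tend to zero as $T\to\infty$, uniformly in $j$ and $k\le N_j$. As $M^2\le M$, we have $\|M\xi_l\|_2^2\le CN_j$. Hence the integral over $J_j$ is at most $C|t_j|^{r+1}N_j^{1/2}\|\hat h_{lk}\|_{L^2(J_j)}$. We conclude that for large $T$
\[
\frac{N_j}{|t_j|^{2r+2}}\le C\sum_{l=1}^n\|\hat h_{lk}\|_{L^2(J_j)}^2,\qquad1\le k\le N_j .
\]
The bands are disjoint, so Plancherel's theorem gives
\[
\sum_{j:\,N_j\ge k}\frac{N_j}{|t_j|^{2r+2}}\le CE_k^2 .
\]

The band $J_j$ has length $2N_j/\kappa$ and lies in $|t_j|/2\le|t|\le3|t_j|/2$. By disjointness again, $\sum_{|t_j|\ge Z}N_j/t_j^2\le C/Z$ for every $Z>0$. Splitting the sum at $|t_j|=Z$, we find that
\[
\sum_{j:\,N_j\ge k}\frac{N_j}{t_j^2}\le C\min\Big\{\frac1T,\ \inf_{Z>0}\Big(Z^{2r}E_k^2+\frac1Z\Big)\Big\}\le C\min\Big\{\frac1T,\ E_k^{2/(2r+1)}\Big\}.
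\]
Summation over $k\ge1$ yields
\[
w\le\sum_j\frac{N_j^2}{t_j^2}\le C\sum_{k=1}^\infty\min\Big\{\frac1T,\ E_k^{2/(2r+1)}\Big\}.
\]
By dominated convergence, the right side tends to zero as $T\to\infty$, while $w>0$ is fixed. This proves (\ref{jumptest}).

For the converse, extend $f$ to a $2\pi$-periodic function whose $r$-th derivative has bounded variation. Its Fourier coefficients are $O(|t|^{-r-1})$. Apply Lemma \ref{construction} with $\omega=\tau=1$ and $\delta=c\,\varepsilon^{2/(2r+1)}$. The partial sum over $|t|\le1/\delta(R)$ has norm $O(\sqrt R)$ in $\cH_G$. Its error is at most $C\delta(R)^{r+1/2}$, which is at most $\varepsilon(R)$ if $c$ is small.
\end{proof}

We apply the theorem to the first experiment of \cite{XZZ}. The target there is
\[
f_0(x)=\big[a_k|x-b_k|+c_ke^{-d_kx}:k\in\bN_n\big],
\]
with random coefficients for which, almost surely, $a_k\ne0$ and the $b_k\in(-1,1)$ are distinct. Given samples $(x_j,y_j)$, $j\in\bN_m$, the estimator $f_m$ minimizes
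\[
\frac1m\sum_{j=1}^m|g(x_j)-y_j|^2+\sigma_m\|g\|_G^2,\quad g\in\cH_G .
\]

\begin{coro}\label{experiment}
Let $G$ be an admissible local refinement of $K$, and let $f_0$ be as above. Suppose that the outputs $y_j$ are uniformly bounded and that $\sigma_m\ge m^{-A}$ for some $A>0$. Then for every sequence of such samples and every $\eta>0$,
\[
\|f_m-f_0\|_{L^2(X)}^2\ge(\log m)^{-3}(\log\log m)^{-3-\eta}\quad\mbox{for infinitely many }m .
\]
\end{coro}
\begin{proof}
At $b_k$, the function $f_0$ has a jump of order $1$ equal to $2a_k$ times the $k$-th coordinate vector. Comparison with $g=0$ shows that $\|f_m\|_G\le Cm^{A/2}$. By (\ref{jumptest}), the series $\sum_mm^{-1}\|f_m-f_0\|_{L^2(X)}^{2/3}$ diverges, which implies the claim.
\end{proof}

The condition on $\sigma_m$ matters. Our bounds concern the norm needed for a given accuracy, and with far smaller regularization parameters even the unrefined Gaussian attains minimax rates \cite{LR}.

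\section{Examples}

Theorem \ref{lower} requires that all the tasks be approximated, that there be a margin between $Y$ and $X$, and that $G$ be admissible. We show that if any one of these requirements is dropped, then every rate becomes possible. Throughout this section, $\varepsilon:[1,\infty)\to(0,1]$ is an arbitrary nonincreasing function.

\subsection{An auxiliary task}

In the first example the last task records a faint analytic trace of the others. The trace is enough to keep the new functions out of $\cH_K$, but it hardly affects the error.

\begin{theorem}\label{auxiliary}
Let $n\ge2$ and $s>d/2$. There is a translation invariant local refinement $G$ of $K$ such that, for all large $R$,
\[
E(f,G,R)\le\varepsilon(R)
\]
for every $f$ in the unit ball of $H^s$ whose last component is zero.
\end{theorem}
\begin{proof}
For $t\in\omega\bZ^d$ define $\beta(t)\in\bR^n$ by
\[
\beta_j(t):=e^{j|t|}\quad(j<n),\qquad\beta_n(t):=e^{n|t|}/\varepsilon(e^{n|t|}).
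\]
Let $G:=K+L$, where
\[
L(x,y):=\sum_{t\in\omega\bZ^d}e^{i(y-x)\cdot t}\big((1+|t|^2)^sI+\beta(t)\beta(t)^T\big)^{-1}.
\]
The series converges uniformly. The space $\cH_L$ consists of the periodic functions with
\[
\|h\|_L^2=\|h\|_{(s)}^2+\sum_t\Big|\sum_{j=1}^n\beta_j(t)h_{t,j}\Big|^2<\infty .
\]

Suppose that $h\in\cH_L$ agrees with $g\in\cH_K$ on a nonempty open set. Let $j\in\bN_n$, and assume that the components of $h$ with index greater than $j$ vanish. Both $h_t$ and $\sum_{k\le j}\beta_k(t)h_{t,k}$ are bounded in $t$, so $h_{t,j}=O(e^{-|t|})$. The $j$-th component of $h$ is thus real-analytic and equals that of $g$ everywhere. Being periodic and square integrable, it vanishes. By downward induction from $j=n$, we get $h=0$. Hence $G$ is a local refinement by (\ref{criterion}).

Let $f$ be as in the statement, and write $R=e^{nT}$. Define $h$ by $h_{t,j}:=f^\circ_{t,j}$ for $j<n$, and
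\[
h_{t,n}:=0\quad(|t|\le T),\qquad h_{t,n}:=-\frac1{\beta_n(t)}\sum_{j<n}\beta_j(t)f^\circ_{t,j}\quad(|t|>T).
\]
Then $|h_{t,n}|\le ne^{-T}\varepsilon(R)|f^\circ_t|$, and only the frequencies $|t|\le T$ contribute to the second sum in $\|h\|_L^2$. Therefore
\[
\|f-h\|_{L^2(X)}\le Ce^{-T}\varepsilon(R),\qquad\|h\|_G\le Ce^{(n-1)T}=Ce^{-T}R .
\]
The claim follows once $Ce^{-T}\le1$.
\end{proof}

Theorem \ref{auxiliary} is optimal, in that no refinement makes the error zero for a finite $R$. Indeed, we would then have $\|g\|_K=\|g\|_{G_X}\le R\|g\|_{H^s}$ for all $g\in\cH_K$ with vanishing last component, contrary to (\ref{gaussnorm}). The case $d=s=1$ also shows that the spanning condition in Theorem \ref{jumps} cannot be omitted.

\subsection{Refinement without a margin}

The second example is periodic, with period exactly equal to the length of $X$. We omit a very sparse set of frequencies and let the Gaussian part supply them.

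\begin{theorem}\label{nomargin}
Let $X=(-1,1)$. There is a translation invariant kernel $G$ that refines $K$ on $X$ and satisfies $E_3(G,R)\le\varepsilon(R)$ for all large $R$.
\end{theorem}
\begin{proof}
Since $\varepsilon$ is arbitrary and we can work componentwise, we may assume that $n=1$ and $S=1$. Periodic functions in this proof have period $2$. For positive integers $m_1<m_2<\cdots$ to be chosen, let $\cH_L$ consist of the periodic functions with $\|h\|_L:=\|h\|_{(1)}<\infty$ and $h_{\pm\pi m_j}=0$ for all $j$. Its kernel $L$ is continuous and translation invariant. Put $G:=K+L$ and $[f]:=f(1)-f(-1)$.

If $g\in\cH_K$ agrees on $X$ with a function in $\cH_L$, then $\int_Xg(x)e^{i\pi m_jx}dx=0$ for all $j$. If there were a least $l\ge0$ with $[g^{(l)}]\ne0$, then integration by parts would show that the modulus of this integral is asymptotic to $|[g^{(l)}]|(\pi m_j)^{-l-1}$. Hence $[g^{(l)}]=0$ for all $l$. By analyticity $g$ is periodic, and so it is zero. Thus $G$ refines $K$ on $X$.

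To choose the $m_j$, set
\[
\alpha_m(f):=(-1)^m(\pi m)^2\int_Xf\cos(\pi mx)\,dx=[f']-(-1)^m\int_Xf''\cos(\pi mx)\,dx,
\]
and define
\[
A_mf:=(\alpha_m(f),\alpha_m(f')),\qquad A_\infty f:=([f'],[f'']).
\]
The maps $A_m$ are uniformly bounded on $H^3(X)$. One more integration by parts shows that $A_m\to A_\infty$ in operator norm on $\cH_K$. If $[f]=0$, then $\alpha_m(f')$ is a nonzero multiple of $\int_Xf\sin(\pi mx)dx$. In that case $A_mf=0$ means that the Fourier coefficients of $f$ at $\pm\pi m$ vanish.

Suppose that $m_1,\dots,m_{k-1}$ have been chosen. The map $(A_{m_1},\dots,A_{m_{k-1}},A_\infty)$ sends $\{g\in\cH_K:[g]=0\}$ onto $\bC^{2k}$. Indeed, the distributions
\[
{\bf1}_X\cos(\pi m_jx),\quad{\bf1}_X\sin(\pi m_jx)\quad(j<k),\qquad\delta_1^{(l)}-\delta_{-1}^{(l)}\quad(l=0,1,2)
\]
are linearly independent, and no nonzero compactly supported distribution annihilates all translates of the Gaussian. By norm convergence, for all large $m_k$ the map $(A_{m_1},\dots,A_{m_k})$ on the same space has a right inverse whose norm is bounded independently of $m_k$.

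Given $f$ with $\|f\|_{H^3}\le1$, first subtract a multiple of a fixed function in $\cH_K$ to make $[f]=0$, and then apply this right inverse. We obtain $g\in\cH_K$ such that the periodic extension $u$ of $(f-g)|_X$ satisfies
\[
u_{\pm\pi m_j}=0\quad(j\le k),\qquad\|g\|_K+\|u\|_{(1)}\le R_k .
\]
Here $R_k$ depends only on $m_1,\dots,m_{k-1}$, and we may take $R_k\ge R_{k-1}+1$, with $R_0:=1$. We now fix $m_k$ so large that, in addition, $R_{k-1}/m_k\le\varepsilon(R_k)$. This completes the inductive choice.

Delete from $u$ the frequencies $\pm\pi m_j$, $j>k$, to obtain $h\in\cH_L$. Then $\|g+h\|_G\le R_k$ and
\[
\|f-g-h\|_{L^2(X)}\le\|u\|_{(1)}/m_{k+1}\le\varepsilon(R_{k+1}).
\]
Hence $E_3(G,R)\le\varepsilon(R)$ for $R_k\le R\le R_{k+1}$ and every $k\ge1$.
\end{proof}

\subsection{Kernels that are not translation invariant}

In the last example we perturb an orthonormal basis of $H^s$ by very small lacunary series.

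\begin{prop}\label{noninvariant}
Let $s>d/2$. There is a local refinement $G$ of $K$ such that $E_s(G,R)\le\varepsilon(R)$ for all large $R$.
\end{prop}
\begin{proof}
Since $\cH_K$ is dense in $H^s$, it contains an orthonormal basis $\{u_j:j\in\bN\}$ of $H^s$. Put
\[
R_k:=k+\sum_{j\le k}\|u_j\|_K,\qquad\theta_j:=2^{-j}\varepsilon(R_j).
\]
Partition $\bN$ into infinite sets $\mathcal M_j$, fix a unit vector $\xi\in\bC^n$, and let
\[
v_j(x):=u_j(x)+\theta_j\,\xi\sum_{m\in\mathcal M_j}m^{-2}\cos(2^mx_1).
\]
The map $x\mapsto(v_j(x))_j$ is continuous into $\ell^2$, because $s>d/2$. Thus $L(x,y):=\sum_jv_j(y)v_j(x)^*$ is a continuous kernel, and $\cH_L=\{\sum_jc_jv_j:(c_j)\in\ell^2\}$. Let $G:=K+L$.

Suppose that $\sum_jc_jv_j$ agrees with a function in $\cH_K$ on a nonempty open set $Y$. Then
\[
W(x):=\sum_mw_m\cos(2^mx_1),\qquad w_m:=c_j\theta_jm^{-2}\ \mbox{ for }m\in\mathcal M_j,
\]
agrees on $Y$ with a scalar function in $H^s$. Take a scalar $\varphi\in C_c^\infty(Y)$ with integral $1$. The Fourier transform of $\varphi W$ is then $O(|t|^{-s})$. At $t=(2^m,0,\dots,0)$ it equals $w_m/2+O(2^{-ms})$, by the rapid decay of $\hat\varphi$. Hence $w_m=O(2^{-ms})$, which forces $c_j=0$ for every $j$. By (\ref{criterion}), $G$ is a local refinement.

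If $f=\sum_jc_ju_j$ lies in the unit ball of $H^s$, then $g:=\sum_{j\le k}c_ju_j+\sum_{j>k}c_jv_j$ satisfies
\[
\|g\|_G\le R_k,\qquad\|f-g\|_{L^2(X)}\le C2^{-k}\varepsilon(R_{k+1}).
\]
For large $k$, this proves the claim on $R_k\le R\le R_{k+1}$.
\end{proof}

\section{Conclusion}

We have determined how far local refinement by translation invariant and polynomial kernels can reduce the approximation error of a Gaussian kernel. A single integral test gives the answer, both for Sobolev balls in every dimension and for individual functions of one variable whose jumps span the output space. Such refinements can lower the error at a fixed sample size, as the experiments of \cite{XZZ} show, but they cannot produce a polynomial rate. For Sobolev balls, arbitrarily fast rates become possible if one gives up translation invariance, ties the refinement to one particular interval, or reserves one of the tasks as an auxiliary.

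\end{document}
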